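\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\journal{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{hypo}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{\bf Nondegenerate recursive stochastic differential games with monotonic
generators: the time derivative of the value function exists everywhere but need
not be continuous\tnoteref{n}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\tnotetext[n]{2020 {\it Mathematics Subject Classification.} Primary: 49N70;
Secondary: 35B65, 49L25, 60H10.\\
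{\it Key words and phrases.} Backward stochastic differential equation; Dini
condition; Hamilton-Jacobi-Bellman-Isaacs equation; monotonic generator;
stochastic differential game.}

\begin{abstract}
We consider a zero-sum stochastic differential game whose cost solves a backward
stochastic differential equation. The generator is continuous and monotonic in the
first unknown and independent of the second, and the coefficients are Lipschitzian
in time and state. Wang and Xing proved that the value function $W$ is then locally
Lipschitzian in time before the horizon. We determine how far this can be improved
when the noise is uniformly nondegenerate. The derivative $\partial_tW$ exists at
every interior point. It is continuous outside a nowhere dense set, and everywhere
if the generator is Dini continuous. Two examples show that the last two assertions
are optimal. For every concave modulus violating the Dini condition, a generic
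nonincreasing generator with that modulus and values in $[0,1]$ makes
$\partial_tW(\cdot,0)$ discontinuous at almost every time in a scalar problem
without controls. In state dimension $12$, every closed nowhere dense subset of
time-space, even one of positive measure, is exactly the discontinuity set of
$\partial_tW$ for some game.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
Value functions of zero-sum differential games were identified with viscosity
solutions by Evans and Souganidis \cite{ES}, and in the stochastic case by Fleming
and Souganidis \cite{FS}. Buckdahn and Li \cite{BL} treated stochastic differential
games (SDGs) whose cost is given by a backward stochastic differential equation
(BSDE) with a Lipschitzian generator. Motivated by recursive utility, Wang and Xing
\cite{WX} allowed the generator $g$ to be only continuous and monotonic in the
unknown $y$, as in Pardoux \cite{Par}. For generators independent of $z$, they
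characterized the value function $W$ as the viscosity solution of a
Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation.

For control problems with coefficients Lipschitzian in time, a time change of the
Brownian motion shows that the value function is Lipschitzian in time away from the
horizon \cite{BCQ,BHL}. Proposition 4.1 of \cite{WX} extends this to games with
monotonic generators, and is presented there as a step towards differentiability in
time. The verification theorem of \cite{WX} needs still more, namely a classical
solution. Without noise, no further step is possible: $W=|x+T-t|$ is the value for
$dx_s=ds$ and terminal cost $|x|$. It remains to ask what happens under
nondegenerate noise, where the obstacle is the roughness of the generator.

In this paper we answer this question. We keep the assumptions of
\cite[Proposition 4.1, case (I)]{WX} and add uniform nondegeneracy. Our results are
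as follows.
\begin{enumerate}[(i)]
\item $W$ is differentiable in time at \emph{every} interior point. The
discontinuities of $\partial_tW$ lie in the boundary of $\{DW=0\}$, hence in a
nowhere dense set. There are none if $g$ is Dini continuous in $y$
(Theorem \ref{thm:pos}).
\item No weaker concave modulus can replace the Dini condition. For a scalar
Brownian state, a fixed smooth terminal cost and a generic nonincreasing
$g=g(y)\in[0,1]$ with a given non-Dini modulus, $\partial_tW(\cdot,0)$ is
discontinuous at almost every time. So $W$ is not a classical solution on any time
interval (Theorem \ref{thm:scalar}).
\item In dimension $12$, nowhere density is the only restriction on a closed
discontinuity set. For every non-Dini modulus, each closed nowhere dense set occurs
(Theorem \ref{thm:set}).
\end{enumerate}

The closest positive result is due to Chang-Lara and Kriventsov \cite{CK}. They
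proved H\"older continuity of the time derivative for nonconvex uniformly parabolic
equations with a time-independent operator and a H\"older continuous source. Our
Lemma \ref{lem:osc}, which gives the Dini case, adapts their idea of reducing the
oscillation of difference quotients. For semilinear elliptic equations, Shahgholian
\cite{Sh} obtained bounded second derivatives under a monotonicity condition, using
that the positive and negative parts of a derivative are subsolutions; see also
\cite{IMN}. We use the same observation for time differences. A gain of regularity
away from critical points is known for such equations too \cite{KN}. On the negative
side, it is classical that a freely chosen continuous source need not produce a
classical solution; see \cite{PY} for everywhere twice differentiable examples. Here
the source is not free: it is Lipschitzian in $(t,x)$ and can be rough only through
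a monotonic function of the solution. Result (ii) may also be compared with the
one-dimensional parabolic obstacle problem, where the time derivative is continuous
at almost every time \cite{BDM}.

The main difficulty in (i) is that the errors caused by $g$ at successive scales are
not summable. We show that, by monotonicity, they can essentially only decrease the
absolute value of a difference quotient, which forces convergence. The examples
exploit the fact that this decrease really takes place at suitable critical points.
For (iii), such points must be created by arbitrarily small Lipschitzian data. We
achieve this by modifying a singular solution of Nadirashvili and Vl\u adu\c t
\cite{NV}.

Section \ref{sec2} contains the setting and the results we quote. Section
\ref{sec3} proves (i). Section \ref{sec4} constructs the two examples, and Section
\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
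We use the formulation of \cite{BL,WX}. Let $B$ be a $d$-dimensional Brownian motion
on the Wiener space, and let $\mathbb U,\mathbb V$ be compact metric spaces. Denote
by $\mathcal U_{t,T},\mathcal V_{t,T}$ the adapted controls with values in these
spaces, and by $\mathcal B_{t,T}$ the nonanticipative strategies from
$\mathcal U_{t,T}$ to $\mathcal V_{t,T}$. For $\Xi=(t,x)\in[0,T]\times\mathbb R^n$,
the state and the cost satisfy
\begin{align*}
x_s&=x+\int_t^sb(r,x_r,u_r,v_r)dr+\int_t^s\sigma(r,x_r,u_r,v_r)dB_r,\\
Y_s&=h(x_T)+\int_s^Tg(r,x_r,Y_r,u_r,v_r)dr-\int_s^TZ_rdB_r .
\end{align*}
With $J(\Xi;u,v):=Y_t$, the lower value function is
\[
W(\Xi):=\essinf_{\beta\in\mathcal B_{t,T}}\esssup_{u\in\mathcal U_{t,T}}
J(\Xi;u,\beta(u)).
\]

\begin{hypo}\label{h1}\rm
\begin{enumerate}[(i)]
\item $b,\sigma,g$ are Lipschitzian in $(t,x)$ uniformly in the other variables,
and continuous in the other variables uniformly in $(t,x)$. The function $h$ is
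Lipschitzian.
\item There are $\theta,C\ge0$ and $p\ge1$ such that, uniformly in the omitted
variables,
\[
(y-y')(g(y)-g(y'))\le\theta|y-y'|^2,\qquad |g(y)-g(0)|\le C(1+|y|^p).
\]
\end{enumerate}
\end{hypo}
\begin{hypo}\label{h2}\rm
There is $\lambda>0$ such that $\frac12\sigma\sigma^T\ge\lambda I$.
\end{hypo}

We use the following notation.
\begin{itemize}
\item $\mathcal O:=(0,T)\times\mathbb R^n$, and
$\varrho(\Xi,\Xi'):=\max\{|t-t'|^{1/2},|x-x'|\}$.
\item $Q_r(\Xi):=[t-r^2,t]\times\{x':|x'-x|\le r\}$, $Q_r:=Q_r(0,0)$, and
\[
Q_r^-(\Xi):=[t-\tfrac34r^2,t-\tfrac12r^2]\times\{x':|x'-x|\le\tfrac r2\}.
\]
\item $\mathbb S^n$ is the space of symmetric matrices with the operator norm. For
$0<\lambda\le\Lambda$, $\mathcal M^+(A)$ and $\mathcal M^-(A)$ are the maximum and
the minimum of $\Tr(aA)$ over $\lambda I\le a\le\Lambda I$.
\item $G(t,x):=(4\pi t)^{-n/2}e^{-|x|^2/4t}$ for $t>0$, and $G:=0$ for $t\le0$.
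\item A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$. It is \emph{Dini} if
$\int_0^1\omega(s)s^{-1}ds<\infty$. We say that $g$ has modulus $\omega$ in $y$ if
$|g(y)-g(y')|\le\omega(|y-y'|)$ uniformly in the other variables.
\end{itemize}

\begin{prop}[{\cite[Section 3]{WX}}]\label{p:wx}
Under Hypothesis \ref{h1}, $W$ is deterministic and continuous, with linear growth.
It is the only continuous viscosity solution with polynomial growth of
\begin{equation}\label{hjbi}
\partial_tW+H^-(\Xi,W,DW,D^2W)=0\ \text{ in }\mathcal O,\qquad W(T,\cdot)=h,
\end{equation}
where
\[
H^-(\Xi,y,p,A)=\sup_{u\in\mathbb U}\inf_{v\in\mathbb V}\big\{\tfrac12\Tr(\sigma
\sigma^T(\Xi,u,v)A)+\langle b(\Xi,u,v),p\rangle+g(\Xi,y,u,v)\big\}.
\]
\end{prop}

Regarding $g(\Xi,W(\Xi),u,v)$ as a locally bounded running cost, we have the
standard interior estimate; see \cite[Theorem 7.3]{CKS}, or
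\cite[Theorem 2.1]{Kr} together with the comparison principle.
\begin{prop}\label{p:c1}
Under Hypotheses \ref{h1} and \ref{h2}, $DW$ exists in $\mathcal O$. On each compact
subset of $\mathcal O$ there are $\gamma\in(0,1)$ and $C$ such that $|DW|\le C$ and
\[
|DW(\Xi)-DW(\Xi')|\le C\varrho(\Xi,\Xi')^\gamma,\qquad
|W(t,x)-W(t',x)|\le C|t-t'|^{(1+\gamma)/2}.
\]
These constants depend on $g$ and $h$ only through local bounds for $W$ and
$g(\cdot,W,\cdot,\cdot)$.
\end{prop}

We also need the following form of the weak Harnack inequality of Krylov and Safonov
\cite{Wa,IS}.
\begin{prop}\label{p:ks}
There is $c=c(n,\lambda,\Lambda)\in(0,1)$ with the following property. Let
$\psi\in C(Q_r(\Xi))$ satisfy $\partial_t\psi-\mathcal M^+(D^2\psi)\le k$ in the
interior in the viscosity sense, where $k\ge0$ is a constant. Let $m\le M$. If
$\psi\le M$ on $Q_r(\Xi)$ and $\psi\le m$ on at least half of $Q_r^-(\Xi)$, then
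$\psi\le(1-c)M+cm+kr^2$ on $Q_{r/2}(\Xi)$.
\end{prop}

\section{Differentiability of the value function}\label{sec3}
Hypotheses \ref{h1} and \ref{h2} are in force throughout this section. Subsection
\ref{sub1} estimates difference quotients in time, and Subsection \ref{sub2} passes
to the limit.

\subsection{Estimates of difference quotients}\label{sub1}
Fix a point of $\mathcal O$. After a time reversal, a translation and a parabolic
dilation, it becomes an interior point of $Q_1$, and $W$ becomes a viscosity
solution $w$ of
\begin{equation}\label{fwd}
\partial_tw=H^-(\Xi,w,Dw,D^2w)
\end{equation}
in a neighborhood of $Q_8$. We keep the names of the coefficients. On $Q_8$ we have
$\lambda I\le\frac12\sigma\sigma^T\le\Lambda I$ for some $\Lambda$, and Proposition
\ref{p:c1} holds for $w$. By compactness, $g$ has some modulus $\omega$ in $y$ for
$\Xi\in Q_8$ and $y$ in the range of $w$. The constants below depend on $g$ and $h$
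only through $\theta$, the Lipschitzian constant of $g$ in $(t,x)$, and the local
bounds named in Proposition \ref{p:c1}. For $0<\tau\le1$, set
\[
q_\tau(t,x):=\frac{w(t,x)-w(t-\tau,x)}{\tau}.
\]

\begin{lemma}\label{lem:growth}
Let $R\ge1$, $\Xi_0\in Q_4$ and $\sqrt\tau\le r\le\min\{1,R\sqrt\tau\}$. Let $q$ be
$q_\tau$ or $-q_\tau$, and let $m\le M$. Suppose $q\le M$ on $Q_r(\Xi_0)$ and
$q\le m$ on at least half of $Q_r^-(\Xi_0)$. Then, on $Q_{r/2}(\Xi_0)$,
\begin{equation}\label{g1}
q\le(1-c)M+cm+C_R\big(\tau^{\gamma/2}+\omega(\sqrt\tau)\big).
\end{equation}
If moreover $m\ge-L|Dw(\Xi_0)|$ for some $L\ge0$, then
\begin{equation}\label{g2}
q\le(1-c)M+cm+C_{R,L}\,\tau^{\gamma/2}.
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{g1} take $L=0$ below. Since $|q|\le C/\tau$ and $M\ge m\ge-C/\tau$, we
may assume that $\tau$ is small.

{\bf Step 1.} Write $\tau q=w_1-w_2$, where $w_1,w_2$ are $w$ and
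$w(\cdot-\tau,\cdot)$ in the appropriate order. Let $p_0=Dw(\Xi_0)$, and choose
$\xi_0$ with $|\xi_0|=L\tau$ and $\langle p_0,\xi_0\rangle=L\tau|p_0|$. On
$Q_r(\Xi_0)$ define
\[
\psi(t,x):=\max_{|\xi|\le\tau}\Big\{w_1(t,x+\xi_0+\xi)-w_2(t,x)
-\frac{|\xi|^2}{2\tau^{3/2}}\Big\}.
\]
As $Dw$ is bounded, every maximizer satisfies $|\xi|\le C\tau^{3/2}<\tau$. As
$|Dw_1-p_0|\le C\tau^{\gamma/2}$ at the points involved,
\begin{equation}\label{psi}
\big|\psi-\tau(q+L|p_0|)\big|\le C\tau^{1+\gamma/2}.
\end{equation}

{\bf Step 2.} Let a smooth $\phi$ touch $\psi$ from above at an interior point
$(\bar t,\bar x_2)$. Let $\bar\xi$ be a maximizer there, and put
$\bar x_1=\bar x_2+\xi_0+\bar\xi$. Then
\[
w_1(t,x_1)-w_2(t,x_2)-\frac{|x_1-x_2-\xi_0|^2}{2\tau^{3/2}}-\phi(t,x_2)
\]
has a local maximum at $(\bar t,\bar x_1,\bar x_2)$. Put $y_i=w_i(\bar t,\bar x_i)$
and $p_i=Dw_i(\bar t,\bar x_i)$. For each $\varepsilon>0$, the theorem of sums
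\cite[Theorem 8.3]{CIL} gives $(a_1,p_1,X_1)$ in the closed parabolic superjet of
$w_1$ and $(a_2,p_2,X_2)$ in the closed parabolic subjet of $w_2$, such that
$a_1-a_2=\partial_t\phi$ and, for all $e_1,e_2\in\mathbb R^n$,
\[
\langle X_1e_1,e_1\rangle-\langle X_2e_2,e_2\rangle\le\tau^{-3/2}|e_1-e_2|^2
+\langle D^2\phi\,e_2,e_2\rangle+\varepsilon(|e_1|^2+|e_2|^2).
\]
In the two viscosity inequalities, the coefficients are evaluated at points
$\Xi_1,\Xi_2$ whose Euclidean distance is at most $C\tau$. Also
$|p_1-p_2|\le C\tau^{\gamma/2}$ and $|y_1-y_2|\le C\sqrt\tau$. Take for $e_i$ the
columns of $\sigma(\Xi_i,u,v)$, so that $\tau^{-3/2}|e_1-e_2|^2\le C\sqrt\tau$.
Subtracting the inequalities and letting $\varepsilon\to0$, we get
\[
\partial_t\phi-\mathcal M^+(D^2\phi)\le C\tau^{\gamma/2}
+\sup_{u,v}\big[g(\Xi_2,y_1,u,v)-g(\Xi_2,y_2,u,v)\big].
\]
The supremum is at most $C\omega(\sqrt\tau)$. If $\psi(\bar t,\bar x_2)>0$, then
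$y_1>y_2$, and monotonicity bounds it by $\theta(y_1-y_2)\le C\sqrt\tau$. Thus, in
the viscosity sense,
\[
\partial_t\psi-\mathcal M^+(D^2\psi)\le C\big(\tau^{\gamma/2}+\omega(\sqrt\tau)\big),
\qquad
\partial_t\psi^+-\mathcal M^+(D^2\psi^+)\le C\tau^{\gamma/2}.
\]

{\bf Step 3.} Proposition \ref{p:ks} for $\psi$, together with \eqref{psi} and
$r^2\le R^2\tau$, gives \eqref{g1}. If $m+L|p_0|\ge0$, then
$\psi^+\le\tau(m+L|p_0|)+C\tau^{1+\gamma/2}$ wherever $q\le m$, and likewise with
$M$. Proposition \ref{p:ks} for $\psi^+$ then gives \eqref{g2}.
\end{proof}

Fix $\mu\in(0,\gamma/4]$ with $4^\mu(1-c/2)<1$, and define
\begin{gather*}
V(\Xi,\tau):=\osc_{Q_{\sqrt\tau}(\Xi)}q_\tau,\qquad
e(\tau):=\tau^{\gamma/2}+\omega(\sqrt\tau),\qquad
\mathcal E(\tau):=\sup_{\tau\le s\le1}(\tau/s)^\mu e(s).
\end{gather*}
Then $\mathcal E(\tau)\ge\max\{e(\tau),\tau^\mu\}$,
$\mathcal E(2^j\tau)\le2^{j\mu}\mathcal E(\tau)$, and $\mathcal E(\tau)\to0$ as
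$\tau\to0$. Since $q_{2\tau}(t,x)$ is the mean of $q_\tau(t,x)$ and
$q_\tau(t-\tau,x)$,
\begin{equation}\label{double}
|q_\tau(\Xi)-q_{2\tau}(\Xi)|\le\tfrac12V(\Xi,\tau).
\end{equation}
Comparing $q_\tau$ with $q_{4^k\tau}$ by telescoping, we obtain for
$r=2^k\sqrt\tau\le1$ that
\begin{equation}\label{tele}
\osc_{Q_r(\Xi)}q_\tau\le\sum_{j=0}^{2k}\ \sup_{\Xi'\in Q_r(\Xi)}V(\Xi',2^j\tau).
\end{equation}

\begin{lemma}\label{lem:osc}
For $\Xi\in Q_3$ and $0<\tau\le1$, we have $V(\Xi,\tau)\le C\mathcal E(\tau)$.
\end{lemma}
\begin{proof}
Fix $k$ with $8(2k+1)4^{k\mu}(1-c/2)^k\le\frac12$. Let $\Xi\in Q_4$ and
$r=2^k\sqrt\tau\le1$. For $\sqrt\tau\le s\le r$, one of $\pm q_\tau$ satisfies the
assumptions of Lemma \ref{lem:growth} on $Q_s(\Xi)$, with $M$ its maximum and $m$
the midpoint of its range. Hence
\[
\osc_{Q_{s/2}(\Xi)}q_\tau\le(1-c/2)\osc_{Q_s(\Xi)}q_\tau+Ce(\tau).
\]
Using this $k$ times and then \eqref{tele}, we get
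\begin{equation}\label{rec}
V(\Xi,\tau)\le(1-c/2)^k\sum_{j=0}^{2k}\ \sup_{\Xi'\in Q_r(\Xi)}V(\Xi',2^j\tau)
+Ce(\tau).
\end{equation}
Put $\rho(\Xi)=1-\frac14\varrho(\Xi,0)$. For $\tau_0>0$, let $K<\infty$ be the
supremum of $\rho(\Xi)^3V(\Xi,\tau)/\mathcal E(\tau)$ over $\Xi\in Q_4$ and
$\tau\in[\tau_0,1]$. If $2^k\sqrt\tau>\rho(\Xi)$, this ratio is at most
$C\tau^{3/2}\tau^{-1}\tau^{-\mu}\le C$. Otherwise every $\Xi'\in Q_r(\Xi)$ lies in
$Q_4$ and has $\rho(\Xi')\ge\rho(\Xi)/2$. By \eqref{rec} and the choice of $k$, the
ratio is then at most $K/2+C$. So $K\le2C$, independently of $\tau_0$.
\end{proof}

Without the Dini condition, $\sum_k\mathcal E(2^{-k})$ diverges, and Lemma
\ref{lem:osc} does not give convergence of $q_\tau$. The next lemma gives a
one-sided bound in which the errors do not accumulate.

\begin{lemma}\label{lem:mono}
There are $C,\tau_1>0$ such that, for $\Xi_0\in Q_1$, $\tau\le\tau_1$ and $k\ge0$,
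\[
|q_{2^{-k}\tau}(\Xi_0)|\le|q_\tau(\Xi_0)|+C\mathcal E(\tau).
\]
\end{lemma}
\begin{proof}
Since $|q_\tau|\le C\tau^{(\gamma-1)/2}$, we can choose $\tau_1\le1/64$ so that
$|q_\tau|<\frac12\tau^{\mu-1/2}$ on $Q_2$ for $\tau\le\tau_1$. Set
\[
S(\tau,\ell):=\max_{\Xi\in Q_1(\Xi_0)}\big\{|q_\tau(\Xi)|-\ell\varrho(\Xi,\Xi_0)
\big\}\ \ge\ |q_\tau(\Xi_0)|.
\]

{\bf Step 1.} We claim that, for $\tau\le\tau_1$ and $\ell\ge\tau^{\mu-1/2}$,
\begin{equation}\label{S}
S(\tau,\ell)\le S(2\tau,\ell)+C\ell\sqrt\tau .
\end{equation}
By the choice of $\tau_1$, a maximizer $\Xi$ for $S(\tau,\ell)$ lies in
$Q_{1/2}(\Xi_0)$. So $Q_r(\Xi)\subset Q_1(\Xi_0)$ for $r=4\sqrt\tau$. Let $M$ and
$m$ be the maxima of $|q_\tau|$ and $|q_{2\tau}|$ on $Q_r(\Xi)$. Choose
$q=\pm q_\tau$ with $q(\Xi)\ge0$. The mean of $q(s,x)$ and $q(s-\tau,x)$ is at most
$m$ for $(s,x)\in Q_r(\Xi)$, so one of the two is at most $m$. The time interval of
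$Q_r^-(\Xi)$ has length $4\tau$. Hence $q\le m$ on at least half of $Q_r^-(\Xi)$.
Since $m\ge0$, \eqref{g2} with $L=0$ gives
\[
|q_\tau(\Xi)|\le(1-c)M+cm+C\tau^{\gamma/2}
\]
if $m\le M$, and this is trivial if $m>M$. By definition,
\[
M\le S(\tau,\ell)+\ell\varrho(\Xi,\Xi_0)+\ell r,\qquad
m\le S(2\tau,\ell)+\ell\varrho(\Xi,\Xi_0)+\ell r .
\]
Therefore $cS(\tau,\ell)\le cS(2\tau,\ell)+\ell r+C\tau^{\gamma/2}$. As
$\tau^{\gamma/2}\le\ell\sqrt\tau$, \eqref{S} follows.

{\bf Step 2.} For $\Xi\in Q_{1/2}(\Xi_0)$, apply \eqref{tele} and Lemma
\ref{lem:osc} with the least $k\ge0$ such that
$\varrho(\Xi,\Xi_0)\le2^k\sqrt\tau$. Since $\sum_{j\le2k}2^{j\mu}\le C2^k$, there is
$C_1\ge1$ with
\[
|q_\tau(\Xi)-q_\tau(\Xi_0)|\le C_1\mathcal E(\tau)\big(1+\tau^{-1/2}
\varrho(\Xi,\Xi_0)\big).
\]
Put $\ell_0=C_1\mathcal E(\tau)\tau^{-1/2}\ge\tau^{\mu-1/2}$. It follows that
$S(\tau,\ell_0)\le|q_\tau(\Xi_0)|+C_1\mathcal E(\tau)$. Now let
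$\ell_k=2^{k(1/2-\mu)}\ell_0\ge(2^{-k}\tau)^{\mu-1/2}$. As $S$ is nonincreasing in
$\ell$, \eqref{S} yields
\[
S(2^{-k}\tau,\ell_k)\le S(2^{-k+1}\tau,\ell_{k-1})+C2^{-k\mu}\mathcal E(\tau).
\]
Summation over $k$ finishes the proof.
\end{proof}

\subsection{Existence and continuity of the time derivative}\label{sub2}
\begin{theorem}\label{thm:pos}
Suppose Hypotheses \ref{h1} and \ref{h2} hold.
\begin{enumerate}[(i)]
\item $\partial_tW$ exists at every $\Xi_0=(t_0,x_0)\in\mathcal O$, and
\begin{equation}\label{exp}
W(t_0+s,x)-W(t_0,x)=s\,\partial_tW(\Xi_0)+o(|s|+|x-x_0|^2).
\end{equation}
The function $|\partial_tW|$ is locally bounded and upper semicontinuous.
\item $\partial_tW$ is locally H\"older continuous on $\{DW\ne0\}$. Its
discontinuities lie in the boundary of $\{DW=0\}$, which is nowhere dense.
\item If $g$ has a Dini modulus in $y$ on each bounded set, then
$W\in C^1(\mathcal O)$.
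\end{enumerate}
\end{theorem}
\begin{proof}
We work with $w$ and put $s_k=2^{-k}\tau_1$.

(i) By Lemma \ref{lem:mono}, the $q_{s_k}$ are uniformly bounded on $Q_1$. So $w$ is
Lipschitzian in $t$ there. Let $\Xi_0$ be interior to $Q_1$, and put
$a_k=q_{s_k}(\Xi_0)$. The same lemma gives
$\limsup_j|a_j|\le|a_k|+C\mathcal E(s_k)$ for every $k$, so $|a_k|$ converges. By
\eqref{double} and Lemma \ref{lem:osc}, $a_{k+1}-a_k\to0$. Hence $a_k$ converges to
some $a$.

Fix an integer $l\ge1$. For small $\delta=|s|+|x-x_0|^2>0$, choose $k$ with
$ls_k\le\delta<2ls_k$. Each point $(t_0+js_k,x)$ with $|j|\le2l$ is joined to
$\Xi_0$ by a chain of at most $Cl$ cylinders of radius $\sqrt{s_k}$. By Lemma
\ref{lem:osc}, $q_{s_k}=a+o(1)$ at these points as $\delta\to0$. Add up these
increments, and use the Lipschitzian bound on the remaining interval of length less
than $s_k$. This gives
\[
|w(t_0+s,x)-w(t_0,x)-as|\le o(1)|s|+Cs_k\le(o(1)+C/l)\,\delta .
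\]
As $l$ is arbitrary, \eqref{exp} follows. Letting $k\to\infty$ in Lemma
\ref{lem:mono}, we also obtain
\begin{equation}\label{usc}
|\partial_tw(\Xi_0)|\le|q_\tau(\Xi_0)|+C\mathcal E(\tau),\qquad\tau\le\tau_1 .
\end{equation}
The right side is continuous in $\Xi_0$ and tends to the left side as $\tau\to0$. So
$|\partial_tw|$ is an infimum of continuous functions, hence upper semicontinuous.

(ii) Near a point where $DW\ne0$, choose the dilation so that $Dw\ne0$ on $Q_8$. By
(i), there is $L$ with $\sup_{Q_7}|q_\tau|\le L\min_{Q_8}|Dw|$ for all $\tau\le1$.
The proof of Lemma \ref{lem:osc} can then use \eqref{g2} instead of \eqref{g1}, that
is, $e(\tau)=\tau^{\gamma/2}$. It gives $V(\Xi,\tau)\le C\tau^\mu$. By
\eqref{double}, also $|\partial_tw-q_\tau|\le C\tau^\mu$. Thus $\partial_tw$
oscillates by at most $Cr^{2\mu}$ on cylinders of radius $r$.

In the interior of $\{DW=0\}$, $W$ is locally a differentiable function of $t$ alone.
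So $(\partial_tW,0,0)$ belongs to both parabolic semijets, and
$\partial_tW=-H^-(\Xi,W,0,0)$ is continuous there. What remains is the boundary of a
closed set, which is nowhere dense.

(iii) If $\omega$ is Dini, then
\[
\sum_k\mathcal E(2^{-k})\le C\sum_k\sum_{j\le k}2^{-(k-j)\mu}e(2^{-j})
\le C\sum_je(2^{-j})<\infty .
\]
By \eqref{double} and Lemma \ref{lem:osc}, $q_{2^{-k}}$ converges uniformly on $Q_3$.
Hence $\partial_tw$ is continuous.
\end{proof}

\section{Examples}\label{sec4}
We give two examples. The first shows that Theorem \ref{thm:pos}(iii) is optimal
already without controls. The second shows that nowhere density in Theorem
\ref{thm:pos}(ii) is optimal. In this section, $w(t,x)=W(T-t,x)$.

\subsection{A derivative which is discontinuous at almost every time}
Let $\mathbb U,\mathbb V$ be singletons, and take
\begin{equation}\label{model}
n=d=1,\qquad b=0,\qquad\sigma=\sqrt2,\qquad h(x)=\sqrt{1+x^2},\qquad g=g(y).
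\end{equation}
Let $\mathcal G_\omega$ be the set of nonincreasing functions
$g:\mathbb R\to[0,1]$ with modulus $\omega$. It is convex, and complete in the
uniform metric. Every $g\in\mathcal G_\omega$ gives a problem satisfying Hypotheses
\ref{h1} and \ref{h2}. The function $w=w_g$ is even in $x$. By the Markov property,
\begin{equation}\label{mild}
w(t,\cdot)=G(t,\cdot)*h+\int_0^tG(t-s,\cdot)*g(w(s,\cdot))\,ds .
\end{equation}
Since $0<h''\le1$, we have $0\le w(\tau,\cdot)-h\le2\tau$. As $g$ is nonincreasing,
the comparison theorem for BSDEs with monotonic generators \cite{Par} gives
\begin{equation}\label{comp}
0\le w(t+\tau,x)-w(t,x)\le2\tau,\qquad
|w_g-w_{\tilde g}|\le T\|g-\tilde g\|_\infty .
\end{equation}
Using Theorem \ref{thm:pos}(i), define for $t\in(0,T)$ and $y\in\mathbb R$
\[
\kappa_g(t):=\partial_tw(t,0)-g(w(t,0)),\qquad
I(g,y):=\int_0^1\frac{g(y-s)-g(y+s)}{s}\,ds\in[0,\infty].
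\]

\begin{lemma}\label{lem:dini}
If $\kappa_g(t_0)>0$, then $I(g,w(t_0,0))<\infty$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_g(t_0)$, $y_0=w(t_0,0)$ and
$a=\partial_tw(t_0,0)\ge\kappa>0$.

{\bf Step 1.} For small $r>0$, let
$\bar w(x)=r^{-2}\int_{t_0-r^2}^{t_0}w(s,x)ds$. By \eqref{mild},
$\partial_tw=\partial_{xx}w+g(w)$ in distributions. So $\bar w$ is $C^2$ and, by
\eqref{exp},
\[
\bar w''(x)=\frac{w(t_0,x)-w(t_0-r^2,x)}{r^2}
-\frac1{r^2}\int_{t_0-r^2}^{t_0}g(w(s,x))ds=\kappa+o(1)
\]
uniformly for $|x|\le r$. As $\bar w$ is even,
$\bar w(r)-\bar w(0)=\frac12\kappa r^2+o(r^2)$. Again by \eqref{exp},
$\bar w(x)=w(t_0,x)-\frac12ar^2+o(r^2)$ for $|x|\le r$. Consequently
\[
w(t_0+s,x)=y_0+as+\tfrac12\kappa x^2+o(|s|+x^2).
\]
Put $s_1(x)=t_0-\frac{3\kappa}{4a}x^2$ and $s_2(x)=t_0-\frac{\kappa}{4a}x^2$. There
is $x_1>0$ such that
\begin{equation}\label{cross}
w(s_1(x),x)\le y_0-\tfrac18\kappa x^2,\qquad
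w(s_2(x),x)\ge y_0+\tfrac18\kappa x^2,\qquad0<x<x_1 .
\end{equation}

{\bf Step 2.} The function $w(\cdot+\tau,\cdot)$ satisfies \eqref{mild} with
$w(\tau,\cdot)$ in place of $h$. Subtract the two formulas at $(t_0,0)$ and use
\eqref{comp}:
\[
\int_0^{t_0}\!\!\int_{\mathbb R}G(t_0-s,x)\,
\frac{g(w(s,x))-g(w(s+\tau,x))}{\tau}\,dx\,ds\le2 .
\]
The integrand is nonnegative. Restrict it to $0<x<x_1$ and
$s_1(x)\le s\le s_2(x)$, where $G(t_0-s,x)\ge c_1/x$ for some $c_1>0$. Integrate in
$s$, let $\tau\to0$ and apply Fatou's lemma:
\[
\int_0^{x_1}\frac{g(w(s_1(x),x))-g(w(s_2(x),x))}{x}\,dx\le\frac2{c_1}.
\]
The claim follows from \eqref{cross} and the substitution $s=\kappa x^2/8$.
\end{proof}

\begin{theorem}\label{thm:scalar}
Let $\omega$ be a modulus which is not Dini. For every $g$ in a dense $G_\delta$
subset of $\mathcal G_\omega$, the value function of \eqref{model} has the following
property: $W(\cdot,0)$ is Lipschitzian, strictly decreasing and differentiable on
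$(0,T)$, and its derivative is discontinuous at almost every point.
\end{theorem}
\begin{proof}
{\bf Step 1.} For fixed $y_0$ and $k\ge1$, the set $\{g:I(g,y_0)>k\}$ is open by
Fatou's lemma. The function $g_0(y)=\min\{1,\omega((y_0-y)^+)\}$ belongs to
$\mathcal G_\omega$, and $I(g_0,y_0)=\infty$. Hence
$I((1-\varepsilon)g+\varepsilon g_0,y_0)=\infty$ for all $g\in\mathcal G_\omega$ and
$\varepsilon\in(0,1)$. So this set is also dense.

{\bf Step 2.} The map $g\mapsto\kappa_g\in L^1(0,T)$ is continuous. Indeed, let
$g_j\to g$, and write $a_j=\partial_tw_{g_j}(\cdot,0)$ and
$a=\partial_tw_g(\cdot,0)$. By \eqref{comp}, these functions take values in $[0,2]$,
and $w_{g_j}\to w_g$ uniformly. At each fixed point, estimate \eqref{usc} is uniform
over $\mathcal G_\omega$. Letting $j\to\infty$ and then $\tau\to0$ in it, we get
$\limsup_ja_j\le a$ pointwise. Thus $\int_0^T(a_j-a)^+dt\to0$. Since also
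$\int_0^T(a_j-a)dt\to0$, we have $a_j\to a$ in $L^1$, and the claim follows.

Consequently, $\{g:|\{\kappa_g\le0\}|<1/k\}$ is open for each $k$. It is dense too.
Mollifications of $g$ remain in $\mathcal G_\omega$ and converge uniformly to $g$.
For a mollified generator, $w$ is smooth, and $p=\partial_xw$ is a bounded solution
of
\[
\partial_tp=\partial_{xx}p+g'(w)p\quad(x>0),\qquad p(t,0)=0,\qquad p(0,x)=h'(x)>0 .
\]
The maximum principle and Hopf's lemma give $\kappa_g(t)=\partial_xp(t,0)>0$ for all
$t$.

{\bf Step 3.} By Baire's theorem, all $g$ in a dense $G_\delta$ set satisfy both
$\kappa_g>0$ almost everywhere and $I(g,y)=\infty$ for all $y\in\mathbb Q$. For such
$g$, the Lipschitzian function $w(\cdot,0)$ is strictly increasing. So it takes
rational values at a dense set of times, and $\kappa_g\le0$ at these times by Lemma
\ref{lem:dini}. Thus $\kappa_g$ is discontinuous wherever it is positive. Since
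$g(w(\cdot,0))$ is continuous, $\partial_tw(\cdot,0)$ is discontinuous at the same
points.
\end{proof}

\begin{remark}\rm
By Theorems \ref{thm:pos} and \ref{thm:scalar}, a modulus in $y$ guarantees
$W\in C^1(\mathcal O)$ under Hypotheses \ref{h1} and \ref{h2} if and only if it is
Dini. By uniqueness, \eqref{hjbi} has no classical solution of polynomial growth for
the generators of Theorem \ref{thm:scalar}. So nondegenerate noise does not supply
the classical solution required by the verification theorem of \cite{WX}.
\end{remark}

\subsection{A game with a prescribed discontinuity set}
We first construct the Hamiltonian, then a small perturbation which lowers the time
derivative by a fixed amount, and finally glue together copies of it.

\begin{lemma}\label{lem:F}
There are $F:\mathbb S^{12}\to\mathbb R$, $\Phi:\mathbb R^{12}\to\mathbb R$ and
$x_*\ne0$ such that:
\begin{enumerate}[(a)]
\item $F(A)=\max_{u\in\mathbb U}\min_{v\in\mathbb V}\frac12\Tr(\sigma\sigma^T(u,v)A)$,
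where $\mathbb U,\mathbb V$ are compact and $\sigma$ is a continuous map into the
invertible $12\times12$ matrices;
\item $\Phi$ is positively homogeneous of degree $\frac32$, and away from the origin
it is smooth with $F(D^2\Phi)=0$;
\item $\Phi(x_*)=0$, $D\Phi(x_*)=0$, the extreme eigenvalues of $N:=D^2\Phi(x_*)$
are $\pm1$, and $F=\Tr$ in a neighborhood of $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=(x_1,x_2,x_3)$ with quaternions $x_i\in\mathbb R^4$, and set
\[
\Theta(x)=\operatorname{Re}(x_1x_2x_3),\qquad\Phi_0=|x|^{-3/2}\Theta,\qquad
\mathcal H=D^2\Phi_0 .
\]
Call $A\in\mathbb S^{12}$ \emph{$\kappa$-balanced} if it has an eigenvalue at least
$\kappa|A|$ and an eigenvalue at most $-\kappa|A|$. Nadirashvili and Vl\u adu\c t
proved that, for some $\kappa>0$,
\begin{equation}\label{nv}
\mathcal H(x)-\mathcal H(x')\text{ is $2\kappa$-balanced for all }x,x'\ne0
\end{equation}
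(\cite[Proposition 4.1]{NV}, with $\delta=\frac12$ and $O=I$). They also obtained
elliptic and Isaacs operators from this property by extension. We repeat such an
extension after making the function harmonic near one point, in order to get (c).

{\bf Step 1.} Let $x_*=(1,0,0)$. There $\Theta$ and $D\Theta$ vanish, so
$N:=\mathcal H(x_*)$ is the Hessian of $\operatorname{Re}(x_2x_3)$. It has
eigenvalues $0,\pm1$, trace zero, and kernel $\{x_2=x_3=0\}$.

For $\{i,j,k\}=\{1,2,3\}$, the $4\times4$ block $(i,j)$ of $\mathcal H(x)$ is
$|x|^{-3/2}|x_k|$ times an orthogonal matrix, plus a matrix of rank at most two. So
it vanishes only if $x_k=0$. Hence $\mathcal H$ never vanishes, and
$\mathcal H(x)=N$ forces $x_2=x_3=0$. On that subspace,
\begin{equation}\label{axis}
\mathcal H(x_1,0,0)=D^2\Theta(|x_1|^{-3/2}x_1,0,0),
\end{equation}
and $x\mapsto D^2\Theta(x)$ is linear and injective. Thus $\mathcal H(x)=N$ only for
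$x=x_*$.

Next, suppose the derivative of $\mathcal H$ at $x_*$ vanishes in a direction $\xi$.
Euler's identity gives $0=D^3\Phi_0(x_*)[\xi,x_*,\cdot]=-\frac12N\xi$. So
$\xi=(\xi_1,0,0)$, and \eqref{axis} gives $\xi=0$. Therefore $\mathcal H$ is
bi-Lipschitzian on a small ball $U_*$ around $x_*$. As $\mathcal H$ is homogeneous of
degree $-\frac12$ and never vanishes, there is also $c_1>0$ with
\begin{equation}\label{far}
|\mathcal H(x')-N|\ge c_1(1+|x'|^{-1/2}),\qquad x'\notin U_*\cup\{0\}.
\end{equation}

{\bf Step 2.} Put $r=|x_1|$ and $s=|(x_2,x_3)|$. The form $\Theta$ is harmonic of
degree one in $x_1\in\mathbb R^4$, and harmonic of degree two in
$(x_2,x_3)\in\mathbb R^8$. So
\[
\Delta(\Theta r^as^l)=\Theta\big[a(a+4)r^{a-2}s^l+l(l+10)r^as^{l-2}\big].
\]
Define
\[
\Pi:=\Theta\sum_{k\ge0}\pi_kr^{a_k}s^{2k},\qquad a_k=-\tfrac32-2k,\quad\pi_0=1,\quad
\pi_{k+1}=-\frac{a_k(a_k+4)\,\pi_k}{(2k+2)(2k+12)} .
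\]
The series converges for $s<r$. There $\Pi$ is harmonic and homogeneous of degree
$\frac32$, and $\Pi-\Phi_0=O(|x-x_*|^4)$. Let $\chi$ be smooth, supported in the
unit ball and equal to one near $0$. For small $\rho>0$, set
\[
\Phi:=\Phi_0+\chi\big(\rho^{-1}(x/|x|-x_*)\big)(\Pi-\Phi_0),\qquad
\mathcal R:=D^2\Phi-\mathcal H .
\]
Then $\Phi$ is harmonic near $x_*$ and has the same $2$-jet as $\Phi_0$ there. Also
$|\mathcal R|\le C\rho|x|^{-1/2}$ and $|D\mathcal R|\le C\rho|x|^{-3/2}$. We claim
that
\begin{equation}\label{R}
|\mathcal R(x)-\mathcal R(x')|\le C\rho\,|\mathcal H(x)-\mathcal H(x')|,
\qquad x,x'\ne0 .
\end{equation}
By symmetry and homogeneity, it suffices to treat $|x|=1$ and $|x-x_*|\le\rho$. If
$x'\in U_*$, use the bound on $D\mathcal R$ and the bi-Lipschitzian property.
Otherwise use the bound on $\mathcal R$ and \eqref{far}.

Fix $\rho$ small, and consider the cone $\Sigma=\{D^2\Phi(x):x\ne0\}$. By \eqref{nv}
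and \eqref{R}, differences of its elements are $\kappa$-balanced. Moreover
$|D^2\Phi(x)-N|\ge\frac12|\mathcal H(x)-N|$. By Step 1, $D^2\Phi(x)$ is therefore
close to $N$ only if $x$ is close to $x_*$. So there is $r_0>0$ such that
$\Tr S=0$ for all $S\in\Sigma$ with $|S-N|<r_0$.

{\bf Step 3.} Use $\mathcal M^\pm$ with constants $1$ and $\Lambda=13/\kappa$. Then
$\mathcal M^-\le\Tr\le\mathcal M^+$, and $\pm\mathcal M^\pm(A)\ge|A|$ for
$\kappa$-balanced $A$. Define
\[
F^-(A)=\sup_{S\in\Sigma}\mathcal M^-(A-S),\quad
F^+(A)=\inf_{S\in\Sigma}\mathcal M^+(A-S),\quad
F=\max\{F^-,\min\{\Tr,F^+\}\}.
\]
The functions $F^\pm$, and hence $F$, vanish on $\Sigma$, are positively homogeneous
of degree one, and satisfy
\begin{equation}\label{ell}
\mathcal M^-(A-A')\le F(A)-F(A')\le\mathcal M^+(A-A').
\end{equation}
Let $A$ be close to $N$, and let $S\in\Sigma$. If $|S-N|<r_0$, then
$\mathcal M^-(A-S)\le\Tr(A-S)=\Tr A$. Otherwise
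$\mathcal M^-(A-S)\le-r_0+\mathcal M^+(A-N)\le\Tr A$. So $F^-(A)\le\Tr A$, and
similarly $F^+(A)\ge\Tr A$. This proves (b) and (c).

{\bf Step 4.} Let $\mathbb U=\{u\in\mathbb S^{12}:|u|=1\}$ and
$\mathbb V=\{v\in\mathbb S^{12}:I\le v\le\Lambda I\}$. For each $u$, some matrix $a$
with $\frac12I\le a\le2\Lambda I$ has $\Tr(au)>\mathcal M^+(u)\ge F(u)$. A partition
of unity gives a continuous choice $a_*(u)$ with $\Tr(a_*(u)u)>F(u)$. Put
\[
m_1=\Tr(a_*(u)u)-F(u),\quad m_2=(F(u)-\Tr(vu))^+,\quad
a(u,v)=\frac{m_1v+m_2a_*(u)}{m_1+m_2}.
\]
Then $\Tr(a(u,v)u)\ge F(u)$ for all $v$. Taking $u=A/|A|$ shows that
$\max_u\min_v\Tr(a(u,v)A)\ge F(A)$.

Conversely, fix $u$ and $A$. By the minimax theorem, homogeneity and \eqref{ell},
\begin{multline*}
\min_{v\in\mathbb V}\max\{\Tr(vA)-F(A),\,F(u)-\Tr(vu)\}\\
=\max_{0\le s\le1}\big\{\mathcal M^-(sA-(1-s)u)-F(sA)+F((1-s)u)\big\}\le0 .
\end{multline*}
A minimizer $v$ has $a(u,v)=v$ and $\Tr(vA)\le F(A)$. Thus (a) holds with
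$\sigma=(2a)^{1/2}$.
\end{proof}

With this $F$, consider the equation
\begin{equation}\label{eqk}
\partial_tw=F(D^2w)+1+k(t,x,w).
\end{equation}

\begin{lemma}\label{lem:drop}
There are $\eta,\nu_0,C>0$ and a compact set
$\mathcal K\subset\mathbb R\times(\mathbb R^{12}\setminus\{0\})$ with the following
property. For every non-Dini modulus $\omega$ and every $\nu\in(0,\nu_0)$, there are
$\zeta\in C^{1,2}$ and $k(t,x,y)$, both vanishing for $(t,x)\notin\mathcal K$, such
that:
\begin{enumerate}[(a)]
\item $|\zeta|$, $|k|$ and the Lipschitzian constant of $k$ in $(t,x)$ are at most
$C\nu$, and $k$ is nonincreasing with modulus $\omega$ in $y$;
\item $t+\Phi+\zeta$ solves \eqref{eqk} classically for $x\ne0$, and
$\partial_t\zeta(0,x_*)\le-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $r_1>0$ such that $F(A)=\Tr A$ for $|A-N|\le2r_1$. Fix an open Euclidean ball
$U$ around $\Xi_*=(0,x_*)$, of radius less than $\frac12$, on which
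$|D^2\Phi-N|\le r_1$. In particular $\Phi$ is harmonic there. Let
$\mathcal K=\overline U$. Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and
$\chi=1$ near $\Xi_*$.

Let $0<\nu\le\eta_0\le1$, where $\eta_0$ will be fixed below. The constants in this
proof do not depend on $\omega$, $\nu$ or $\eta_0$. Put
\[
\vartheta(y)=\min\{\nu,\ \omega(y^+),\ Ly^+\}.
\]
Since $\omega$ is not Dini, $L>0$ can be chosen so that
$\int_0^1\vartheta(s)s^{-1}ds=\eta_0$. By concavity on $[0,\infty)$, we have
$|\vartheta(y)-\vartheta(y')|\le\vartheta(|y-y'|)\le\omega(|y-y'|)$.

{\bf Step 1.} For $\psi\in C(\mathcal K)$, let
$f_\psi=-\chi\,\vartheta(t+\Phi+\psi)$. With convolution in time and space, set
\[
\mathcal T\psi=G*f_\psi-(G*f_\psi)(\Xi_*)-\langle D(G*f_\psi)(\Xi_*),x-x_*\rangle .
\]
As $|f_\psi|\le\nu$, the map $\mathcal T$ is continuous with relatively compact range
in $C(\mathcal K)$. By Schauder's theorem it has a fixed point $\psi$, and
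$|\psi|+|D\psi|\le C\nu$. Write $f=f_\psi$ and $\tilde w=t+\Phi+\psi$. Then
\[
|f(t,x)-f(t,x')|\le C\nu|x-x'|+C\vartheta(|x-x'|).
\]
In particular $f$ is Lipschitzian in $x$. So $\psi\in C^{1,2}$,
$\partial_t\psi-\Delta\psi=f$, and
\[
D^2\psi(t,x)=\int_0^1\!\!\int D^2G(s,\xi)\,[f(t-s,x-\xi)-f(t-s,x)]\,d\xi\,ds .
\]
Using $\vartheta(|\xi|)\le(1+|\xi|/\sqrt s)\vartheta(\sqrt s)$, we obtain
\begin{equation}\label{small}
|D^2\psi|+|\partial_t\psi|\le C\nu+C\int_0^1\frac{\nu\sqrt s+\vartheta(\sqrt s)}{s}\,ds
\le C\eta_0 .
\end{equation}

{\bf Step 2.} Since $\psi$ and $D\psi$ vanish at $\Xi_*$, \eqref{small} gives
\[
\big|\tilde w(t,x_*+\xi)-t-\tfrac12\langle N\xi,\xi\rangle\big|
\le C\eta_0(|t|+|\xi|^2)+C|\xi|^3 .
\]
Let $\mathcal C$ be the nonempty open cone
$\{\xi:\langle N\xi,\xi\rangle>\frac45|\xi|^2\}$. If $\eta_0$ and $r_2$ are small,
then $\partial_t\tilde w>0$ on $U$, and for $\xi\in\mathcal C$ with $|\xi|<r_2$,
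\[
\tilde w(-|\xi|^2,x_*+\xi)<0,\qquad
\tilde w(-\tfrac1{10}|\xi|^2,x_*+\xi)\ge\tfrac14|\xi|^2 .
\]
Between these two times we have $\chi=1$ and $G(-t,\xi)\ge c_2|\xi|^{-12}$ with
$c_2>0$. Now $f$ is Lipschitzian in $t$, $\partial_t\psi=G*\partial_tf$, and
$\partial_t[\vartheta(\tilde w)]\ge0$. The term containing $\partial_t\chi$
contributes at most $C\nu$. Integrating the other term in time, we get, for some
$c_3>0$,
\begin{align*}
\partial_t\psi(\Xi_*)
&\le C\nu-c_2\int_{\mathcal C\cap\{|\xi|<r_2\}}
\frac{\vartheta(|\xi|^2/4)}{|\xi|^{12}}\,d\xi\\
&=C\nu-c_3\int_0^{r_2^2/4}\frac{\vartheta(s)}s\,ds\ \le\ C'\nu-c_3\eta_0 .
\end{align*}

{\bf Step 3.} Fix $\tilde\chi\in C_c^\infty(U)$ equal to one near the support of
$\chi$, and set
\[
\zeta=\tilde\chi\psi,\qquad
k(t,x,y)=-\chi\,\vartheta(y)+\psi\,(\partial_t-\Delta)\tilde\chi
-2\langle D\tilde\chi,D\psi\rangle .
\]
Off the support of $\chi$, $\psi$ solves the heat equation. By interior estimates,
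the last two terms of $k$ have $C^1$ norm at most $C\nu$. This gives (a).

By \eqref{small}, we can fix $\eta_0$ so small that also $|D^2\zeta|\le r_1$. Then
$F(D^2\Phi+D^2\zeta)=\Delta\zeta$ on $U$, and \eqref{eqk} follows. Finally take
$\eta=c_3\eta_0/2$ and $\nu_0$ small.
\end{proof}

\begin{theorem}\label{thm:set}
Let $n=d=12$, let $\omega$ be a modulus which is not Dini, and let
$K\subset\mathcal O$ be relatively closed and nowhere dense. There is a game
satisfying Hypotheses \ref{h1} and \ref{h2} for which the set of discontinuity
points of $\partial_tW$ in $\mathcal O$ is exactly $K$. One can take $b=0$, $h=0$,
$\sigma=\sigma(u,v)$, and a bounded generator $g=g(t,x,y)$ which is nonincreasing
with modulus $\omega$ in $y$.
\end{theorem}
\begin{proof}
Take $\mathbb U,\mathbb V,\sigma$ from Lemma \ref{lem:F}. If $K$ is empty, take
$g=0$. Otherwise, we work in reversed time and keep the name $K$ for the reflected
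set. Balls and distances in this proof are Euclidean.

{\bf Step 1.} We localize the solution of Lemma \ref{lem:drop}. Given
$\varepsilon>0$, choose smooth nonnegative $\chi_1(t),\chi_2(x)$, equal to one near
$0$, whose product is supported in the ball of radius $\varepsilon$ around the
origin. For small $\rho>0$, take $\zeta,k$ from Lemma \ref{lem:drop} with the modulus
$\omega(\rho^2\,\cdot)$ and $\nu=\rho^3$. Set
\begin{align*}
\phi^\varepsilon(t,x)&=\rho^{1/2}\chi_1\chi_2\Phi+\rho^2\zeta(\rho^{-2}t,\rho^{-1}x),\\
k^\varepsilon(t,x,y)&=k(\rho^{-2}t,\rho^{-1}x,\rho^{-2}y)
+\rho^{1/2}\big[\chi_1'\chi_2\Phi-\chi_1F(D^2(\chi_2\Phi))\big].
\end{align*}
Here $F(D^2(\chi_2\Phi))$ vanishes for small $x\ne0$ and is extended by zero. So the
bracket is Lipschitzian and independent of $\rho$. Fix $\rho$ so small that
$|\phi^\varepsilon|,|k^\varepsilon|\le\varepsilon$, that $k^\varepsilon$ is
$1$-Lipschitzian in $(t,x)$, and that $\chi_1=\chi_2=1$ near the rescaled set
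$\mathcal K$. Then $k^\varepsilon$ is nonincreasing with modulus $\omega$ in $y$. The
derivative $\partial_t\phi^\varepsilon$ is continuous, and
$\partial_t\phi^\varepsilon(0,\rho x_*)\le-\eta$.

By scaling and the homogeneity of $F$, the function $t+\phi^\varepsilon$ solves
\eqref{eqk} with $k^\varepsilon$ classically for $x\ne0$. It is also a viscosity
solution on the line $x=0$, where $k^\varepsilon=0$. Indeed, if $\chi_1(t)>0$, no
test function touches it at $(t,0)$, since $\Phi$ has degree $\frac32$ and takes both
signs. If $\chi_1(t)=0$, then $\phi^\varepsilon$ vanishes on this time slice as well
as on the line. A test function touching from above (below) then has time derivative
$1$ and a nonnegative (nonpositive) Hessian, as required.

{\bf Step 2.} Since $K$ is nowhere dense, there are distinct points
$\Xi_j=(t_j,x_j)\in\mathcal O\setminus K$ which accumulate at every point of $K$ and
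satisfy $1\ge d_j:=\operatorname{dist}(\Xi_j,K)\to0$. Choose
$0<\varepsilon_j\le(d_j/2)^3$ such that the closed balls of radius $\varepsilon_j$
around $\Xi_j$ are disjoint and lie in $\mathcal O\setminus K$. This family of balls
is locally finite in $\mathcal O\setminus K$. Define
\[
w(\Xi)=t+\sum_j\phi^{\varepsilon_j}(\Xi-\Xi_j),\qquad
\bar k(\Xi,y)=\sum_jk^{\varepsilon_j}(\Xi-\Xi_j,y-t_j).
\]
The supports are disjoint, so both series converge uniformly. Moreover $\bar k$ is
bounded, Lipschitzian in $\Xi$, and nonincreasing with modulus $\omega$ in $y$.

By Step 1, $w$ is a viscosity solution of \eqref{eqk} with $\bar k$ in
$\mathcal O\setminus K$, and $\partial_tw$ is continuous there. If $\Xi_0\in K$, then
$|w(\Xi)-t|\le|\Xi-\Xi_0|^3$ and $\bar k(\Xi_0,\cdot)=0$. So the viscosity
inequalities hold at $\Xi_0$ as well, and $\partial_tw(\Xi_0)=1$. But each ball
contains a point where $\partial_tw\le1-\eta$. Hence $\partial_tw$ is discontinuous
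at $\Xi_0$.

Finally, $w$ is bounded and continuous on $[0,T]\times\mathbb R^{12}$, with
$w(0,\cdot)=0$. For $g(t,x,y)=1+\bar k(T-t,x,y)$, Proposition \ref{p:wx} gives
$W(t,x)=w(T-t,x)$.
\end{proof}

\begin{remark}\rm
Together with Theorem \ref{thm:pos}(ii), this gives a characterization for $n=12$. A
relatively closed subset of $\mathcal O$ is the discontinuity set of $\partial_tW$
for a game satisfying Hypotheses \ref{h1} and \ref{h2} if and only if its interior is
empty. In particular, the set of continuity points can have arbitrarily small
Lebesgue measure.
\end{remark}

\section{Conclusion}\label{sec5}
For monotonic generators independent of $Z$ and uniformly nondegenerate noise, the
Lipschitzian regularity in time of \cite{WX} improves to differentiability at every
interior point, but not to continuous differentiability. Among concave moduli of the
generator, the Dini condition is the exact threshold for the latter. Below it, the
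discontinuities are confined to a nowhere dense set, and in dimension $12$ they can
fill any closed set of this kind. The number $12$ comes from the singular solution in
\cite{NV}. We have not determined the least dimension in which a discontinuity set of
positive measure can occur, nor whether one can occur with a single player.

\end{document}
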